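# Centering Recouples Momentum and Adaptivity in LaProp

Claude

*Autonomous unpublished manuscript*

**Abstract.** LaProp was designed so that its momentum parameter $\mu$ and its adaptivity parameter $\nu$ can be chosen independently. Its authors also proposed a more aggressive, centered version, which divides the gradient by its running standard deviation. We show that centering gains speed but loses this independence. On separable convex losses with a unique minimizer, and for slowly varying learning rates, the iterates stay bounded if $\sqrt\nu\,(2-\mu)>1$. The threshold is sharp: if $\sqrt\nu\,(2-\mu)<1$, some such schedule produces regret at least $e^{c\sqrt T}$ on the loss $|\theta|$. Without separability there is no safe region with positive momentum. We give one convex loss in two variables on which the method diverges for all $\mu,\nu\in(0,1)$ and all slowly varying schedules, summable ones included. The divergence results use exact gradients, a zero stabilizer $\epsilon$, and distant starting points, which in two dimensions must avoid thin wedges around the diagonals. For $\epsilon>0$ and a constant learning rate, the iterates in the two-variable example still reach a distance of order at least $1/\epsilon$.

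## 1 Introduction

Most optimizers for neural networks combine momentum with a coordinate-wise normalization of the gradient, and the order of the two operations affects stability. Ziyin, Wang and Ueda [1] pointed out that the usual bound on an Adam update [2] requires $\mu<\sqrt\nu$. Their method, LaProp, normalizes first and averages afterwards, and its update is at most $1/\sqrt{1-\nu}$ times the learning rate for every $\mu$.

This bound is also a speed limit. With learning rate $\lambda$, LaProp needs $\Omega(D/\lambda)$ steps to travel a distance $D$, however reliable the gradient is. Ref. [1] proposes an extension without this limit, Centered LaProp, in which the variance of the gradient replaces its second moment. The authors remark that its updates blow up under a constant gradient, and they give no analysis. A constant nonzero gradient belongs to a loss with no minimum, so the remark leaves open what happens on a loss that has one.

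In this paper we determine how much of the stability of LaProp survives centering. There are three contributions: (1) for separable convex losses we find the exact worst-case stability boundary $\sqrt\nu\,(2-\mu)=1$, which is more restrictive than Adam's condition; (2) we construct a single non-separable convex loss on which, with $\epsilon=0$, every $\mu,\nu\in(0,1)$ leads to divergence from most distant starting points; (3) we show that centering gives a quadratic gain in travel time in one dimension, and that combining it with AMSGrad restores convergence on convex Lipschitz losses under the usual step-size conditions. The last result supplies an advantage for a combination for which Ref. [1] knew of none.

In section 2 we define the algorithm and discuss earlier work. Section 3 explains the mechanism informally, and section 4 states the results. The proofs are in appendix A, and appendix B treats $\epsilon>0$ and the AMSGrad combination.

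## 2 Conceptual Framework

### 2.1 Centered LaProp

Let $0\le\mu<1$, $0<\nu<1$ and $\epsilon\ge0$. Unless stated otherwise, $g_t$ is a subgradient of the loss $\ell$ at $\theta_t$. Starting from $m_0=n_0=\bar n_0=0$, the algorithm computes, element-wise,

$$
n_t=\nu n_{t-1}+(1-\nu)g_t^2,\qquad \bar n_t=\nu\bar n_{t-1}+(1-\nu)g_t,\qquad v_t=n_t-\bar n_t^2,
$$

$$
s_t=\sqrt{v_t/c_n(t)}+\epsilon,\qquad m_t=\mu m_{t-1}+(1-\mu)\lambda_t\frac{g_t}{s_t},\qquad \theta_{t+1}=\theta_t-\frac{m_t}{c_m(t)},\tag{1}
$$

with $0/0=0$. The bias corrections may be any nondecreasing sequences in $(0,1]$ that tend to 1, such as $c_m(t)=1-\mu^t$ and $c_n(t)=1-\nu^t$. As in Ref. [1], the steps before a fixed time $t_{\rm init}$ may be skipped or replaced by ordinary LaProp steps, which use $n_t$ in place of $v_t$.

We call a schedule *slowly varying* if

$$
\lambda_{t+1}/\lambda_t\to1\qquad\text{and}\qquad A^{-1}t^{-A}\le\lambda_t\le A\quad\text{for some }A\ge1.
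$$

This includes $\lambda_t=\lambda t^{-q}$ for every $q\ge0$. The regret is $R(T)=\sum_{t\le T}(\ell(\theta_t)-\min\ell)$.

### 2.2 The Variance-Normalized Family

Up to bias corrections, the scaling of $\lambda$ and the placement of $\epsilon$, Equation (1) is the centered form of RMSProp [3] with momentum used by Graves [4]. AdaBelief [5] also normalizes by a variance estimate. The closest recent method is MVN-Grad [6], which applies momentum after variance normalization. Ref. [6] shows a benefit of this normalization when the gradient noise is small. We study its stability in the noiseless case.

Several kinds of counterexample are known for uncentered methods. Refs. [7, 8] use sequences of losses chosen after the hyperparameters. Ref. [9] stresses that this order matters: on a fixed smooth finite-sum problem satisfying its assumptions, Adam approaches a neighborhood of the critical points once $\nu$ is large and $\mu<\sqrt\nu$. Deterministic nonsmooth convex counterexamples exist for sign descent [10] and Muon [11], whose normalized updates are bounded. Our two-dimensional loss is fixed before the hyperparameters, and the iterates on it grow faster than any polynomial. We are not aware of an earlier stability threshold for Equation (1).

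### 2.3 The Rest Point

We use the standard description of heavy-ball momentum as iterate averaging [12, 13]. Define

$$
B_t=\sum_{k\ge0}\frac{\mu^k}{c_m(t+k)},\qquad z_1=\theta_1,\qquad z_{t+1}=\theta_t-B_tm_t.
$$

The *rest point* $z_{t+1}$ is where the parameter would stop if all later gradients vanished. Since $B_{t-1}=1/c_m(t-1)+\mu B_t$, we also have $z_t=\theta_t-\mu B_tm_{t-1}$. Therefore

$$
z_{t+1}=z_t-w_t,\qquad \theta_{t+1}=(1-\alpha_t)\theta_t+\alpha_tz_{t+1},\tag{2}
$$

where $w_t=B_t(m_t-\mu m_{t-1})$ and $\alpha_t=1/(c_m(t)B_t)$. For $t\ge t_{\rm init}$ we have $w_t=(1-\mu)B_t\lambda_tg_t/s_t$. Moreover,

$$
1-\mu\le\alpha_t\le1,\qquad \alpha_t\to1-\mu,\qquad (1-\mu)B_t\to1.
$$

## 3 How the Coupling Returns

This section is informal. We write

$$
\rho=\frac1{\sqrt\nu},\qquad \beta=\frac{1-\mu}{1-\mu/\rho},\qquad r_-=\frac1\beta-1=\frac{\mu(1-\sqrt\nu)}{1-\mu},\qquad r_+=\frac\rho\beta-1=\frac{\rho-1}{1-\mu}.
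$$

### 3.1 Overshooting

While a coordinate sees a constant gradient, its variance decays like $\nu^t$, so its steps grow like $\rho^t$. A related amplification is studied for Adam on degenerate polynomials in Ref. [14]. During such a run the parameter lags behind the rest point and covers only a fraction $\beta$ of its displacement.

When the gradient finally changes, the variance jumps. LaProp does not rescale its stored momentum, so the parameter coasts on to the rest point. It overshoots by between $r_-$ and $r_+$ times the length of the run, depending on where the last step lands. On $|\theta|$, each overshoot becomes the length of the next run. This gives the regions in Table 1.

| Condition | Equivalent form | Behavior on the absolute value loss, $\epsilon=0$ | Boundary at $\mu=0.9$ |
|---|---|---|---|
| $r_+<1$ | $\sqrt\nu(2-\mu)>1$ | bounded for every schedule | $\nu\approx0.826$ |
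| $r_+>1$ | $\sqrt\nu(2-\mu)<1$ | diverges for some schedule | $\nu\approx0.826$ |
| $r_->1$ | $\mu(2-\sqrt\nu)>1$ | diverges for every schedule | $\nu\approx0.790$ |

*Table 1: Schedules are slowly varying, and divergence is from distant starting points. The two boundary curves are exchanged by $\mu\leftrightarrow\sqrt\nu$. Adam's curve $\mu=\sqrt\nu$ lies between them, and all three are tangent at $\mu=\nu=1$.*

### 3.2 Circulating Along a Level Set

In two dimensions even a small overshoot can accumulate. With $x_\pm=\max(\pm x,0)$, consider

$$
\ell_\square(x,y)=\max\{x_+^2-y,\ \ y_+^2+x,\ \ x_-^2+y,\ \ y_-^2-x\}.\tag{3}
$$

This loss is convex. Averaging the four pieces gives $\ell_\square\ge(x^2+y^2)/4$, so the origin is its unique minimizer. Its distant level sets are almost squares.

On the right side of such a square the gradient is $(2x,-1)$. The first component changes whenever $x$ moves, which keeps its variance large and its steps small. The second component is constant, so $y$ accelerates. The iterate runs along the side, overshoots the corner, and arrives on a larger square, where the process repeats.

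## 4 Mathematical Properties and Stability Analysis

The following property takes the place of the update bound of LaProp. Constants $c,C>0$ may depend on the hyperparameters and the schedule.

**Proposition 1** (Growth of the update). *Let the schedule be slowly varying. For any gradient sequence, in each coordinate and for $t>t_{\rm init}$,*

$$
w_t=\kappa_tw_{t-1}+e_t,\qquad 0\le\kappa_t\le\rho_t,\qquad |e_t|\le C\lambda_t,
$$

*where $\rho_t\to\rho$. For $t\le t_{\rm init}$ we have $|w_t|\le C\lambda_t$. Neither $\rho_t$ nor $C$ depends on the gradients or on $\epsilon$.*

A large step can thus grow by a factor of about $\rho$, but it must become small before it changes sign. This growth lets the centered method exceed the speed limit of LaProp.

**Proposition 2** (Gain from centering). *Let $d=1$, $\epsilon=0$ and $\lambda_t=\lambda$. Let $\ell$ be convex and minimized at 0, with all subgradients away from 0 of magnitude in $[\gamma,G]$, where $\gamma>0$. From a distance $D\ge\lambda$, the iterates reach or cross 0 within $C\sqrt{GD/(\gamma\lambda)}$ steps. Some such loss with $G/\gamma=2$ requires $c\sqrt{D/\lambda}$ steps. The constants do not depend on $\lambda$ or $D$.*

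Next we give the region in which this speed is safe.

**Theorem 1** (Stability). *Let $\sqrt\nu\,(2-\mu)>1$ and $\epsilon\ge0$, and let the schedule be slowly varying.*

*(a) Suppose that $g_{t,i}\theta_{t,i}\ge0$ whenever $|\theta_{t,i}|>a$, the gradients being otherwise arbitrary. Then $\sup_t|\theta_{t,i}|\le|\theta_{1,i}|+C(1+a)$.*

*(b) If $\ell(\theta)=\sum_i\ell_i(\theta_i)$ is convex with a unique minimizer $\theta^*$, then the iterates are bounded. If also $\lambda_t\to0$ and $\sum_t\lambda_t=\infty$, then $\theta_t\to\theta^*$.*

Part (a) needs no bound on the gradients and no monotonicity of the preconditioner. It covers stochastic or adversarial sequences of separable convex losses that each have a minimizer in $[-a,a]^d$. The region cannot be enlarged beyond its boundary, even for one fixed loss.

**Theorem 2** (Sharpness). *Let $d=1$ and $\epsilon=0$. Let $\ell$ be convex with $\ell'(\theta)=\operatorname{sgn}\theta$ for $|\theta|>1$, for example the absolute value or the Huber loss. Fix a slowly varying schedule $\lambda_t^0$, and let $|\theta_1|$ be sufficiently large.*

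*(a) If $\mu(2-\sqrt\nu)>1$, then with this schedule $R(T)\ge e^{c\sqrt T}$ for all large $T$.*

*(b) If $\sqrt\nu\,(2-\mu)<1$, then the same holds for some slowly varying schedule, depending on $\theta_1$, with $\lambda_t^0\le\lambda_t\le\lambda_t^0/\nu$.*

Since $1/(2-\mu)>\mu$, the stable region is strictly smaller than Adam's region $\sqrt\nu>\mu$. The setting $\mu=0.9$, $\nu=0.7$, which Ref. [1] uses to contrast LaProp with Adam, has $r_-\approx1.47$ and falls under part (a). Without momentum the threshold is $\nu=1/4$.

Theorem 1 might suggest that taking $\nu$ close to 1 is always enough. Our last theorem rules this out.

**Theorem 3** (Divergence in two dimensions). *Let $\mu,\nu,\omega\in(0,1)$ and $\epsilon=0$, and let the schedule be slowly varying. Suppose that $\theta_1=(x,y)$ has sufficiently large norm and that*

$$
\min(|x|,|y|)\le(1-\omega)\max(|x|,|y|).
$$

*(a) On the loss $\ell_\square$, we have $\|\theta_t\|\ge e^{c\sqrt t}$ for all large $t$.*

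*(b) The same holds on a coercive convex $C^\infty$ loss with bounded gradient and bounded Hessian, which depends only on $\mu,\nu,\omega$.*

In part (a) the hyperparameters affect only the required starting distance and the rate of divergence. Part (b) shows that neither nonsmoothness nor unbounded gradients is responsible. By comparison, ordinary LaProp moves a total distance of $O(\sum_{t\le T}\lambda_t)$ on every loss.

## 5 Conclusion

Centering removes the speed limit of LaProp, and the preserved momentum then converts this speed into overshoot. For separable convex losses the price is the constraint $\sqrt\nu\,(2-\mu)>1$. For general convex losses, with $\epsilon=0$ and positive momentum, no constraint on $(\mu,\nu)$ suffices.

We have not settled the boundary case $r_+=1$, or the behavior on $|\theta|$ under a constant learning rate when $r_-\le1<r_+$. Our divergence proofs use exact gradients. They do not apply under persistent noise, which keeps the variance from decaying.

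## A Mathematical Proofs

Sections A.1–A.5 concern a single coordinate. We set $g_j=0$ for $j\le0$.

### A.1 Proof of Proposition 1

The number $v_t$ is the variance of the distribution that gives weight $(1-\nu)\nu^k$ to $g_{t-k}$ for each $k\ge0$. The formula for the variance of a mixture gives the first relation below. Keeping only the two most recent terms and minimizing over the center gives the second:

$$
v_t=\nu v_{t-1}+\nu(1-\nu)(g_t-\bar n_{t-1})^2\ge\nu v_{t-1},\qquad v_t\ge\frac{\nu(1-\nu)}{1+\nu}(g_t-g_{t-1})^2.\tag{4}
$$

If $s_t=0$, all gradients so far vanish and there is nothing to prove. Otherwise,

$$
\frac{g_t}{s_t}=\frac{s_{t-1}}{s_t}\cdot\frac{g_{t-1}}{s_{t-1}}+\frac{g_t-g_{t-1}}{s_t}.
$$

By (4), $s_{t-1}/s_t\le\rho\sqrt{c_n(t)/c_n(t-1)}$. Since $s_t\ge\sqrt{v_t}$, the last term is bounded by a constant. Multiplying by $(1-\mu)B_t\lambda_t$ proves the recursion, with

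$$
\rho_t=\rho\,\frac{B_t\lambda_t}{B_{t-1}\lambda_{t-1}}\sqrt{\frac{c_n(t)}{c_n(t-1)}}.
$$

The ratio $|g_1/s_1|$ is bounded by (4), so the same identity bounds $|g_t/s_t|$ at every fixed time. The uncentered ratios used before $t_{\rm init}$ are at most $1/\sqrt{1-\nu}$. This gives the bound for $t\le t_{\rm init}$. ∎

### A.2 Proof of Proposition 2

We first show that curvature slows a coordinate down.

**Lemma 1.** *Let $t>\max(t_{\rm init},2)$. Suppose that $g_j=h'(\theta_j)$ for $j=t-2,t-1,t$, where $h''\ge H>0$ between these points. Then*

$$
|w_t|\le C\big(\lambda_t+\sqrt{\lambda_t|g_t|/H}\big).
$$

*Proof.* By (4) and $|\theta_{j+1}-\theta_j|\ge|m_j|$,

$$
s_t\ge c\big(|g_t-g_{t-1}|+|g_{t-1}-g_{t-2}|\big)\ge cH\big(|m_{t-1}|+|m_{t-2}|\big)\ge c'H|w_{t-1}|.
$$

Hence $|w_t||w_{t-1}|\le C\lambda_t|g_t|/H$. Multiplying $|w_t|\le C|w_{t-1}|+C\lambda_t$ by $|w_t|$ gives $w_t^2\le C\lambda_t|g_t|/H+C\lambda_t|w_t|$, which implies the claim. ∎

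For the upper bound in the proposition, let $\theta_1=-D$ and suppose that $\theta_1,\dots,\theta_{T+1}<0$. These iterates are nondecreasing, so $g_1,\dots,g_T$ are nondecreasing in $[-G,-\gamma]$. Thus $\sum_{t\le T}|g_t-g_{t-1}|\le2G$.

Bound the variance by the second moment about $g_t$ and apply Minkowski's inequality:

$$
\sqrt{v_t}\le\sum_{j\ge0}\nu^{(j+1)/2}|g_{t-j}-g_{t-j-1}|.
$$

It follows that $\sum_{t\le T}s_t\le CG$. For $T\ge2t_{\rm init}$, Equation (2) and the Cauchy–Schwarz inequality give

$$
D>\theta_{T+1}-\theta_1\ge(1-\mu)\sum_{t\le T}|w_t|\ge c\lambda\gamma\sum_{t=t_{\rm init}}^T\frac1{s_t}\ge\frac{c'\lambda\gamma T^2}{G}.
$$

For the lower bound, take $\ell'(\theta)=\theta/D-1$ on $[-D,0)$, with slope $-2$ to the left of this interval and slope 1 to the right. Before the crossing, Proposition 1 and Lemma 1 give $|w_t|\le C\sqrt{\lambda D}$. The rest point must travel at least $D$, which takes $c\sqrt{D/\lambda}$ steps. ∎

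### A.3 Proof of Theorem 1

The assumption says $\rho<2-\mu$. Fix $\rho<\rho'<\rho''<2-\mu$ and define

$$
p_k=(1-\mu)\sum_{j=0}^{k-1}(\mu/\rho'')^j\le1.
$$

As $k\to\infty$, $\rho''/p_k$ tends to $(\rho''-\mu)/(1-\mu)<2$. We can therefore choose $K$ such that

$$
r:=\frac{\rho''}{p_K}-1<1,\qquad \sum_{k=1}^K(\rho')^{-k}\ge\frac1{\rho''-1}.
$$

*A large step is preceded by a long run.* By Proposition 1 there is $C_0$ such that, for large $j$, the inequality $w_j\ge C_0\lambda_j$ implies $w_{j-1}\ge w_j/\rho'$. If $w_j\ge C_1\lambda_j$ with $C_1=2C_0(\rho')^K$, this can be applied $K$ times, because the schedule varies slowly. Summing the preceding $K$ steps shows that, for all large $j$,

$$
w_j\le\max\{C_1\lambda_j,\ (\rho''-1)(z_{j-K}-z_j)\}.\tag{5}
$$

*The rest point cannot get far ahead.* For large $t$, put

$$
Z_t=\max_{t-2K\le j\le t}\max(|z_j|,|\theta_j|),\qquad U=Z_t+\frac{2C_1\lambda_t}{\rho''-1}.
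$$

For $t-K\le j\le t$, both terms in (5) are at most $(\rho''-1)(U-z_j)$. Hence

$$
U-z_{j+1}\le\rho''(U-z_j).
$$

By (2), the positive ratios $q_j=(U-\theta_j)/(U-z_j)$ satisfy

$$
q_{j+1}\ge\alpha_j+(1-\alpha_j)q_j/\rho''\qquad(t-K\le j<t).
$$

Since $\alpha_j\ge1-\mu$ and $p_k\le1$, induction gives $q_{t-K+k}\ge p_k$. Therefore

$$
U-z_{t+1}\le\rho''(U-z_t)\le(1+r)(U-\theta_t).
$$

If $w_t>0$, then $g_t>0$, so $\theta_t\ge-a$. In this case

$$
-\big(rZ_t+2a+C\lambda_t\big)\le z_{t+1}<z_t.\tag{6}
$$

The mirror image holds if $w_t<0$. Thus, from some time $t_0$ that does not depend on the gradients,

$$
|z_{t+1}|\le\max\{|z_t|,\ rZ_t+2a+C\lambda_t\}.\tag{7}
$$

We also have $|\theta_{t+1}|\le\max(|\theta_t|,|z_{t+1}|)$. Up to time $t_0$ both sequences are bounded by $|\theta_1|+C$, by Proposition 1. By induction they never exceed

$$
\max\Big\{|\theta_1|+C,\ \frac{2a+C\sup_t\lambda_t}{1-r}\Big\}.
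$$

This proves (a).

For (b), translate $\theta^*$ to 0. Then (a) applies with $a=0$ and gives boundedness. Now assume $\lambda_t\to0$ and $\sum\lambda_t=\infty$, and let $Z=\limsup|z_t|$. Equation (2) gives $\limsup|\theta_t|\le Z$.

Suppose $Z>0$, and fix $r<r'<1$. Eventually $rZ_t+C\lambda_t\le r'Z$. If $|z_t|\le r'Z$ at such a time, then by (7) this persists, contradicting the definition of $Z$. So $|z_t|$ eventually stays above $r'Z$ and is nonincreasing. By (6) and its mirror image, $z_t$ cannot then change sign.

Hence $z_t$ and $\theta_t$ converge to the same nonzero limit. Then $g_t$ eventually has a fixed sign and is bounded away from zero, while $s_t$ is bounded. Thus $w_t$ has a fixed sign and $|w_t|\ge c\lambda_t$, contradicting the convergence of $z_t$. So $Z=0$. ∎

### A.4 A Run at Constant Gradient

From here on, $D$ is a large parameter. Constants and $o(\cdot)$ terms may depend on the hyperparameters, the schedule, the loss and $\omega$. They are uniform over all times and states satisfying the stated hypotheses.

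**Lemma 2.** *Let $\epsilon=0$ and fix $\gamma>0$. Suppose that at a time $p$ with $t_{\rm init}<p\le D$,*

$$
|\theta_p|,|z_p|\le2D,\qquad |w_{p-1}|\le D^{4/5},
$$

*and that all earlier gradients are $O(D)$. Let $|b|\le D$, $\theta_p<b$ and $b-z_p\ge cD$. Let $g_t=-\gamma$ for $p\le t<\tau$, where $\tau$ is the first time after $p$ with $\theta_\tau\ge b$. Put $L=z_\tau-z_p$.*

*(i) We have $\tau-p=\Theta(\log D)$, $L=\Theta(D)$ and $\theta_\tau\le z_\tau$. During the run, $\theta_t\ge\min(\theta_p,z_p)$.*

*(ii) We have $\theta_\tau=z_p+\beta L+o(D)$ and $\theta_{\tau-1}=z_p+\beta L/\rho+o(D)$. Consequently*

$$
z_\tau-b\ge r_-(b-z_p)-o(D).
$$

*If $\theta_{\tau-1}=b-o(D)$, then $z_\tau-b=r_+(b-z_p)+o(D)$.*

*(iii) Whatever $g_\tau$ is,*

$$
\theta_{\tau+1}\ge b+(1-\mu)(z_\tau-b)-O(1).
$$

*If $g_{\tau+1}>0$, then $\theta_{\tau+2}$ obeys the same lower bound, and*

$$
|w_{\tau+1}|=O(1),\qquad z_\tau-O(1)\le z_{\tau+2}\le O(D),\qquad \theta_{\tau+2}\le z_{\tau+2}+O(1).
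$$

*Proof.* (i) The rest point increases during the run, which gives the lower bound on $\theta_t$. For $p<t<\tau$, Equation (2) and $\theta_t<b$ give $z_t\le3D/(1-\mu)$. So $w_t=O(D)$ for $p\le t\le\tau-2$, and Proposition 1 extends this to $t=\tau-1$.

After $k\ge1$ constant gradients, the mixture formula gives

$$
v_{p-1+k}=\nu^k\big[v_{p-1}+(1-\nu^k)(\gamma+\bar n_{p-1})^2\big].
$$

The bracket is positive, and the ratio of its values at $k+1$ and $k$ lies between 1 and $(1-\nu^{k+1})/(1-\nu^k)$. Hence $w_{t+1}/w_t$ is bounded below by a positive constant during the run, and

$$
w_{t+1}/w_t\to\rho\quad\text{uniformly as }\min(D,t-p)\to\infty.\tag{8}
$$

Since $\lambda_p\ge A^{-1}D^{-A}$ and $s_p=O(D)$, we have $|w_p|\ge D^{-O(1)}$. Geometric growth and $w_t=O(D)$ then force $\tau-p=O(\log D)$.

The parameter increases at the crossing, so $z_\tau\ge\theta_\tau\ge b$ and $L=\Theta(D)$. Proposition 1 gives

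$$
|w_{p+k}|\le C^{k+1}D^{4/5},\tag{9}
$$

so covering the distance $L$ takes at least $c\log D$ steps.

(ii) By (9), any fixed number of initial steps contributes $o(D)$ to $L$. By (8), the remaining steps grow at least geometrically, with ratios tending to $\rho$. Thus, for each fixed $j\ge0$,

$$
z_{\tau-j}=z_p+\rho^{-j}L+o(D).
$$

Now unroll the average in (2). All its terms are $O(D)$, and the total weight beyond lag $k$ is at most $\mu^k$. For $j=0,1$ we obtain

$$
\theta_{\tau-j}-z_p=(1-\mu)\sum_{k\ge0}\mu^k\rho^{-j-k}L+o(D)=\beta\rho^{-j}L+o(D).
$$

The two consequences follow from $\theta_\tau\ge b$ and the definitions of $r_\pm$.

(iii) Since $w_{\tau-1}<0$, Proposition 1 gives $-O(D)\le w_\tau\le O(1)$. So $z_\tau-O(1)\le z_{\tau+1}\le O(D)$. If $g_{\tau+1}>0$, then

$$
0<w_{\tau+1}=\kappa_{\tau+1}w_\tau+e_{\tau+1}\le O(1).
$$

The bounds on $\theta_{\tau+1}$ and $\theta_{\tau+2}$ follow from (2) and $b\le\theta_\tau\le z_\tau$. ∎

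### A.5 Proof of Theorem 2

Say that a *phase of size $D$* starts at time $p$ if, possibly after reflecting the axis,

$$
t_{\rm init}<p\le D,\qquad z_p=-D,\qquad -2D\le\theta_p\le-\tfrac12(1-\mu)D,\qquad |w_{p-1}|\le D^{4/5}.
$$

For large $|\theta_1|$, a phase of size $|\theta_1|+O(1)$ starts at time $t_{\rm init}+1$.

(a) Here $r_->1$. Lemma 2 with $b=-1$ and $\gamma=1$ gives $z_\tau\ge(r_--o(1))D$. By part (iii), $\theta_{\tau+1}>1$, so $g_{\tau+1}=1$. Put $D'=z_{\tau+2}$. Then

$$
(r_--o(1))D\le D'\le CD,\qquad (1-\mu)D'\le\theta_{\tau+2}\le D'+O(1),\qquad |w_{\tau+1}|=O(1).
$$

Also $\tau+2\le D+O(\log D)\le D'$. So a phase of size $D'$ starts at time $\tau+2$.

By induction, the size of the $k$th phase lies between $D_0(1+c)^k$ and $D_0C^k$, where $D_0$ is the initial size. By Lemma 2(i), that phase starts by time $O(k^2)$. The loss at its first iterate is at least a constant multiple of its size. Hence $R(T)\ge e^{c\sqrt T}$ for large $T$.

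(b) Here $r_+>1$. We build $\lambda_t=\chi_t\lambda_t^0$ one phase at a time, with $\chi_t\in[1,\rho^2]$ and initially $\chi_t=1$. During the first $J=\lfloor\sqrt{\log D}\rfloor$ steps of a phase, move $\log\chi_t$ linearly to a target $\log\chi$, and then hold it fixed. Consecutive ratios of $\chi_t$ are $1+O(1/J)$. So (8), (9) and the rest of the proof of Lemma 2 hold uniformly in $\chi\in[1,\rho^2]$.

Let $\theta_t(\chi)$ be the trajectory obtained by continuing the gradient $-1$ indefinitely. It is continuous in $\chi$. Let $\tau_1$ be its crossing time for $\chi=1$. By Lemma 2(ii),

$$
-D+D/\rho-o(D)\le\theta_{\tau_1-1}(1)<-1.
$$

Changing $\chi$ from 1 to $\rho^2$ multiplies every $w_t$ after the first $J$ steps by $\rho^2$. The first $J$ steps contribute $o(D)$ by (9). The initial difference $\theta_p-z_p$ has weight at most $\mu^{\tau_1-1-p}=o(1)$. Therefore

$$
\theta_{\tau_1-1}(\rho^2)\ge-D+\rho D-o(D)>0.
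$$

Choose $\chi$ with $\theta_{\tau_1-1}(\chi)\in[-2,-1)$. Once the parameter increases during a run, it keeps increasing. So for this $\chi$ the last iterate before the crossing also lies in $[-2,-1)$.

Lemma 2(ii) now gives $z_\tau=(r_++o(1))D$, and the proof of (a) applies with $r_+$ in place of $r_-$. The phase sizes tend to infinity, so $\chi_{t+1}/\chi_t\to1$ and the schedule is slowly varying. ∎

### A.6 Proof of Theorem 3

Set

$$
\eta=\frac{\mu(1-\sqrt\nu)\,\omega}{32},\qquad\text{so that}\qquad (1-\mu)r_-\frac\omega4=8\eta.
$$

*The losses.* Let $\mathbf e_1,\dots,\mathbf e_4$ be $(1,0),(0,1),(-1,0),(0,-1)$, with indices taken modulo 4. Consider

$$
\max_j\big\{h(\mathbf e_j\cdot\theta)-\delta\,\mathbf e_{j+1}\cdot\theta\big\}.\tag{10}
$$

For (a), take $h(x)=x_+^2$ and $\delta=1$, which gives $\ell_\square$. For (b), take $h(x)=x-2\sqrt x$ for $x\ge1$, $h(x)=-1$ for $x\le1$, and $\delta=\eta/8$.

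In both cases $h$ is convex and nondecreasing. If $|y|\le(1-\eta/2)x$ and $x$ is large, then $h(x)-h(|y|)>2\delta x$, so the first piece is the only active one.

For (b), we further convolve (10) with a smooth radial probability density supported in the unit disc. The result is convex, coercive and $C^\infty$, with bounded gradient and Hessian. We keep the name $h$ for the correspondingly smoothed function of one variable.

Both losses are invariant under quarter turns and have subgradients of size $O(1+\|\theta\|)$. For some constant $x_0$, both satisfy

$$
\nabla\ell=(h'(x),-\delta)\quad\text{on}\quad S=\{x\ge x_0,\ |y|\le(1-\eta)x\},
$$

with $h'(x)>0$. On an interval $[cD,3D]$ we have $\max h'/\min h''=O(D^{3/2})$. The algorithm commutes with quarter turns, since they only permute coordinates and change signs.

*The phases.* Write $\theta_t=(x_t,y_t)$, $z_t=(X_t,Y_t)$ and $w_t=(w_t^x,w_t^y)$. Say that a phase of size $D$ starts at time $p$ if, after some number of quarter turns:

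1. $t_{\rm init}<p\le D$, $\|w_{p-1}\|_\infty\le D^{4/5}$, and $\|\theta_t\|_\infty\le2D$ for all $t\le p$;
2. $X_p=D$ and $x_p\ge\frac12(1-\mu)D$;
3. $|y_p|,|Y_p|\le(1-2\eta)\min(x_p,D)$, and $y_p,Y_p\le(1-\omega/2)D$.

The first $t_{\rm init}$ steps move $\theta$ and $z$ by $O(1)$. So the assumption on $\theta_1$ provides a phase at time $t_{\rm init}+1$. We show that each phase is followed by a larger one.

*Along the side.* Let $\tau$ be the crossing time in Lemma 2 for the coordinate $y$, with $\gamma=\delta$ and $b=(1-2\eta)D$. The lemma applies because $y_p<b$ and $b-Y_p\ge\omega D/4$. We claim that $\theta_t\in S$ and $\frac14(1-\mu)D\le x_t\le3D$ for $p\le t<\tau$, so that the actual iterates follow this run.

The claim holds at $p$. Suppose it holds at all times from $p$ to $t-1$, where $t\le\tau$. Proposition 1 gives $|w_j^x|=O(D^{4/5})$ for $j=p,p+1$. Lemma 1 gives

$$
|w_j^x|=O(D^{3/4})\qquad(p+2\le j<t).\tag{11}
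$$

There are only $O(\log D)$ steps, so $X_j=D+o(D)$ for $p\le j\le t$. By (2),

$$
\min(x_p,D)-o(D)\le x_t\le2D+o(D),\qquad |x_t-D|\le\mu^{t-p}D+o(D).\tag{12}
$$

For $t<\tau$ there are two cases.

- If $t-p\le\sqrt{\log D}$, then (9) gives $|y_t|\le\max(|y_p|,|Y_p|)+o(D)$. Condition 3 and (12) imply $\theta_t\in S$.
- Otherwise $x_t=D+o(D)$. Since $\min(y_p,Y_p)\le y_t<b$, we have $|y_t|\le(1-2\eta)D$, and again $\theta_t\in S$.

This proves the claim, and (11) and (12) hold up to $t=\tau$.

*Around the corner.* Whatever the next two gradients are, Proposition 1 and (11) give $w_\tau^x,w_{\tau+1}^x=O(D^{3/4})$. Thus

$$
x_t=D+o(D),\qquad X_t=D+o(D)\qquad(\tau\le t\le\tau+2).\tag{13}
$$

Lemma 2(ii) gives $Y_\tau-b\ge r_-\omega D/4-o(D)$. Lemma 2(iii) then gives

$$
y_{\tau+1}\ge b+8\eta D-o(D)\ge(1+5\eta)D.
$$

Since $\eta<1/32$, we have $(1-2\eta)(1+5\eta)>1+2\eta$. So $\theta_{\tau+1}$ lies in the counterclockwise quarter turn of $S$, where the gradient in $y$ is positive.

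Put $D'=Y_{\tau+2}$. The rest of Lemma 2(iii), together with (2), gives

$$
\min(y_{\tau+2},D')\ge(1+5\eta)D,\qquad D'=O(D),\qquad |w_{\tau+1}^y|=O(1),
$$

$$
(1-\mu)D'\le y_{\tau+2}\le D'+O(1).
$$

Use $(y,-x)$ as the new coordinates, and check the three conditions at time $\tau+2$ with size $D'$. Condition 1 holds because $\tau+2\le D+O(\log D)\le D'$, because $\|w_{\tau+1}\|_\infty=O(D^{3/4})$, and because all iterates so far have maximum norm at most $2D'$. Condition 2 is contained in the last display. For condition 3, by (13) the new second coordinate and its rest point both equal $-D+o(D)$. They are negative, and their magnitude is at most $(1-2\eta)(1+5\eta)D$.

So a phase of size $D'\in[(1+5\eta)D,CD]$ starts at time $\tau+2$. As in section A.5, the sizes grow geometrically and the $k$th phase ends by time $O(k^2)$. Throughout a phase of size $D$ we have $\|\theta_t\|\ge cD$. Therefore $\|\theta_t\|\ge e^{c\sqrt t}$ for all large $t$. ∎

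## B Practical Concerns and Extensions

### B.1 A Positive $\epsilon$

A positive stabilizer caps the acceleration, but only at steps of order $1/\epsilon$. The default value in Ref. [1] is $\epsilon=10^{-15}$.

**Proposition 3.** *In the setting of Theorem 2(a) or Theorem 3, let the learning rate be constant and replace $\epsilon=0$ by $\epsilon>0$. Then $\sup_t\|\theta_t\|\ge c/\epsilon$. Neither $c>0$ nor the required starting distance depends on $\epsilon$.*

*Proof.* Proposition 1 and Lemma 1 hold uniformly in $\epsilon$. In Lemma 2, let $w_t^0$ be the step computed from the same gradient history with $\epsilon=0$. For a constant learning rate,

$$
1/|w_t|=1/|w_t^0|+O(\epsilon).
$$

The bound $w_t=O(D)$ during a run did not use $\epsilon=0$. Hence $w_t=(1+O(\epsilon D))w_t^0$, and Lemma 2 holds with its error terms understood as $D\to\infty$ and $\epsilon D\to0$.

The phase inductions therefore continue as long as $D$ exceeds a fixed constant and $\epsilon D$ is below a fixed constant. Some phase has size at least $c'/\epsilon$, and its first iterate has norm at least $\frac12(1-\mu)c'/\epsilon$. ∎

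### B.2 Combining Centering with AMSGrad

Ref. [1] mentions replacing $v_t$ in $s_t$ by $\max_{j\le t}v_j$, following AMSGrad [7]. This removes the divergence. The proof is the usual variable-metric argument [15].

**Proposition 4.** *Let $\ell$ be convex and Lipschitz on $\mathbb R^d$ and have a minimizer. Let the schedule be slowly varying, with $\sum\lambda_t=\infty$ and $\sum\lambda_t^2<\infty$. For all $\mu\in[0,1)$, $\nu\in(0,1)$ and $\epsilon\ge0$, the combined method converges to a minimizer.*

*Proof.* For large $t$, write $w_t=\lambda_tP_tg_t$, where $P_t$ is diagonal with entries $(1-\mu)B_t/s_{t,i}$. For a coordinate whose gradient is always zero, take the entry to be 1. The running maxima, $c_n(t)$ and $B_t$ are monotone and bounded. So the entries of $P_t$ have positive limits and finite total variation.

The normalized gradients are therefore bounded, and

$$
\|z_t-\theta_t\|=\mu B_t\|m_{t-1}\|=O(\lambda_t).
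$$

For any minimizer $\theta^*$, put $V_t=(z_t-\theta^*)^\top P_t^{-1}(z_t-\theta^*)$. Expanding the square and using convexity gives

$$
V_{t+1}\le(1+\xi_t)V_t-2\lambda_t\big(\ell(\theta_t)-\min\ell\big)+C\lambda_t^2,
$$

where $\xi_t\ge0$ is summable. Hence $V_t$ converges and $\sum\lambda_t(\ell(\theta_t)-\min\ell)<\infty$. The iterates are bounded, and since $\sum\lambda_t=\infty$, a subsequence converges to a minimizer. Taking that minimizer as $\theta^*$ shows that $V_t\to0$. ∎

For example, take $\lambda_t=t^{-3/4}$ and the loss and starting point of Theorem 3(b). The combined method converges, while Centered LaProp with the same hyperparameters diverges faster than any polynomial.
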